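# How Much Must a Client Reveal? Optimal Reports for Client Recruitment in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A federated learning operator must decide which clients to pay before it has seen their data. What matters is how close the pooled distribution of the recruits is to the population, and individual quality scores do not determine this. We find how much each client must report for this distance to be optimized. Consider $K\ge\varepsilon^{-5}$ candidates with equal amounts of data. One report of $O(\varepsilon^{-2}\log^2(1/\varepsilon)\log^3K)$ bits per client lets the operator estimate, within $\varepsilon$, the total variation distance between the population and every possible recruitment at once. The length does not depend on the data domain, and nobody needs to know the population. We prove that $\Omega(\varepsilon^{-2}\log^3K)$ bits are necessary even to output one near-optimal recruitment. At a fixed small accuracy the optimal report length is therefore $\Theta(\log^3K)$. If the population is broadcast and the number of recruits is fixed, it is $\Theta(\log^2K)$, however many rounds of interaction are allowed.

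**Index Terms**—Federated Learning, Client Recruitment, Data Valuation, Communication Complexity

## 1 Introduction

Federated learning trains a shared model on data that stays on user devices [2]. Participation costs users energy and privacy, so an operator may have to pay for it in advance. Ruan, Zhang and Joe-Wong [1] called this decision **client recruitment**. In their framework the operator broadcasts an estimate of the population. Each candidate replies with its dataset size and its distance to that estimate. The operator then optimizes a score built from these numbers, subject to limits on cost and completion time.

The score stands in for quantities that depend on the recruits' pooled distribution, which, as [1] observes, is unavailable before they are chosen. The substitution can be costly. Suppose there are $m$ labels and $m^2$ clients, each client holds one label, and the labels are divided evenly and at random. All clients report the same two numbers. For large $m$, any choice of $m$ clients based on these reports misses about a $1/e$ fraction of the labels on average, although some choice reproduces the population exactly.

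This leads to our question: *how much must each client reveal, before training, for the operator to find the most representative recruitment?* There are three **challenges**. First, *the value of a client depends on who else is recruited*, so one report must serve exponentially many sets. Second, *the population is unknown*, since it is the mixture of the same private distributions. Third, *clients cannot coordinate*. A client does not know whether its data is unique or is shared by many others who could help describe it.

The **contributions of this paper** are:

- We design a report of polylogarithmic length from which the operator can *value all recruitments simultaneously*, on any domain and without a reference distribution (Theorem 1). Standard linear sketches need a length proportional to the number of recruits for this guarantee.
- We prove a *lower bound* for all one-round protocols that matches at fixed accuracy (Theorem 2).
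- We show that *knowing the population saves one logarithmic factor*. Below that length, even unlimited interaction can fail to improve on blind recruitment (Theorem 3).
- We give a *polynomial-time approximation* under the cost and time constraints of [1] (Proposition 2).

Section 2 discusses earlier work. Sections 3 and 4 give the model and the problem. Section 5 constructs the reports, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Works

**Recruitment and selection.** Client selection chooses participants during training, typically from observed losses and device speeds [3, 4]. Recruitment [1] takes place before such observations exist. Budgeted collection from biased sources is studied in [5]. Our subject is the information that the recruitment decision itself requires.

**Sketching.** Indyk's sketch [6] estimates the $\ell_1$ norm of a fixed combination of the clients' vectors. Covering all sets of $m$ recruits by a union bound takes on the order of $m\varepsilon^{-2}\log(eK/m)$ numbers per client. This is the best earlier domain-independent guarantee that we know for our problem. In Euclidean space a short projection preserves a whole convex hull up to additive error [7], but $\ell_1$ has no Johnson–Lindenstrauss lemma [8].

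The closest compact summaries are those for maximum coverage [9, 10], with lower bounds in [11]. They bound the total space used to approximate a maximum, whereas we need each separately computed report to be short. The bound $\Theta(\log^3K)$ is also known for spanning forest sketches [12, 13]. Our lower bound does not use that result.

**Techniques.** Our reports combine random rescaling of coordinates [14] with threshold sampling [15]. A related combination estimates a single function of a distributed sum in [16]. The dependence on $\varepsilon$ comes from multilevel Monte Carlo [17]. In the lower bounds, the telescoping step is in the spirit of Han's inequality and priority encoding transmission [18, 19], and revealing a random set of coordinates is a device from [20]. The treatment of interaction follows an idea in [21]. The main new step is Lemma 2, which turns a lack of redundancy among reports into a lack of coordination.

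## 3 System Modeling

### 3.1 Data Distributions

There are $K\ge3$ clients. Client $k$ has a known dataset size $n_k$ and a private distribution with density $P_k$ relative to a public $\sigma$-finite measure $\mu$. It may be a histogram over any alphabet or a fitted continuous density. For a nonempty set $S$ of clients, let $n_S=\sum_{k\in S}n_k$. The pooled and population distributions are
$$P_S=\sum_{k\in S}\frac{n_k}{n_S}P_k,\qquad P=P_{\{1,\dots,K\}}.$$
These are the weights of the FedAvg objective [2].

### 3.2 Performance Metric

We measure a recruitment by the total variation distance
$$d(S)=\tfrac12\int|P_S-P|\,d\mu=1-\int\min(P_S,P)\,d\mu.\tag{1}$$
The following standard fact explains this choice.

**Proposition 1.** *For every learning task with loss in $[0,1]$, a minimizer of the risk under $P_S$ has excess risk at most $2d(S)$ under $P$. For some task, such a minimizer has excess risk $d(S)$.*

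*Proof.* The two risks of any model differ by at most $d(S)$, which gives the first claim. For the second, let $E=\{P>P_S\}$ and $f=\mathbf 1_E-P_S(E)$. Take two models whose losses are the positive and negative parts of $f$. Their risks agree under $P_S$ and differ by $d(S)$ under $P$. □

## 4 Problem Formulation

Let $\mathcal F$ be a public family of feasible recruitments. It can encode a budget, a completion time limit, or a minimum amount of data. All parties share a random string $\omega$, which also supplies any private coins. In a *one-round protocol*, each client sends a report that depends on $\omega$ and on its own distribution.

**Problem 1.** *Recruitment from Reports.* For every choice of $P_1,\dots,P_K$, output with probability at least $2/3$ a set $S\in\mathcal F$ with
$$d(S)\le\min_{S'\in\mathcal F}d(S')+\varepsilon.$$

For clients of equal size, let $b^*(K,\varepsilon)$ be the least number of bits per client that solves Problem 1 in one round for every domain and every $\mathcal F$. Theorems 1 and 2 give our main result: for an absolute $\varepsilon_0>0$, all $\varepsilon\le\varepsilon_0$ and all $K\ge\varepsilon^{-5}$,
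$$c\,\frac{\log^3K}{\varepsilon^2}\ \le\ b^*(K,\varepsilon)\ \le\ C\,\frac{\log^3K}{\varepsilon^2}\log^2\frac1\varepsilon.\tag{2}$$

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. Information is measured in nats. We write $\phi(x)=e^x-1-x$ and $\Psi(x)=e^x-1$.

## 5 The Optimal Client Reports

### 5.1 Valuing Every Recruitment

To allow unequal sizes, fix a public unit $\nu$ such that $w_k=n_k/\nu\le K$ for all $k$, and put $w_S=n_S/\nu$. For equal sizes we take $w_k=1$.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. There is a one-round protocol in which client $k$ sends*
$$O\big((1+w_k)\,\varepsilon^{-2}\log^2(1/\varepsilon)\,\log K\,\log^2(K/\varepsilon)\big)$$
*bits, with the following guarantee. With probability at least $1-1/K$, the operator's estimates satisfy $|\hat d(S)-d(S)|\le\varepsilon$ for all nonempty $S$ with $w_S\ge|S|$.*

For equal sizes this covers every recruitment. Minimizing estimates of accuracy $\varepsilon/2$ over $\mathcal F$ then solves Problem 1. Intuitively, a set of $m$ recruits contributes $m$ reports. Its estimate fails with probability exponentially small in $m$, which pays for the union bound over sets of that size.

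**The construction.** Let $J=\lceil2\log_2(1/\varepsilon)\rceil$ and $\lambda=C_0(J+1)\varepsilon^{-2}\ln K$, where $C_0$ is a large constant. Put $\lambda_j=2^{-j}\lambda$. For $j=0,\dots,J$, the shared string defines independent Poisson processes $\Pi_j$ of points $(z,u)$, $u>0$, with intensity $\lambda_j\,d\mu(z)\,du$. Each point carries a random tag and independent uniform marks $U_1,\dots,U_K\in(0,1)$.

At a point $(z,u)$, client $k$ computes $\tilde y_k=w_kP_k(z)/u$. It caps this value at $K^2/\varepsilon$ and rounds it down to a multiple of $\varepsilon/K$. Call the result $y_k$, and define
$$y_k^{(j)}=\max(y_k,2^{-j})\,\mathbf 1[U_k<2^jy_k].$$
The mean of $y^{(j)}_k$ over $U_k$ is $y_k$.

For a recruitment $S$ and a vector $y\ge0$, let
$$p=\sum_{k\in S}y_k,\qquad q=\frac{w_S}{\sum_kw_k}\sum_{k=1}^Ky_k,\qquad F(y)=\min(p,q)\,\chi(q),$$
where $\chi(q)=\max(0,1-|q-4|)$. Put $c_\chi=\int\chi(q)\,dq/q$. At $y=\tilde y$ we have $p=w_SP_S(z)/u$ and $q=w_SP(z)/u$. Hence, by (1),
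$$\iint F(\tilde y)\,du\,d\mu=c_\chi w_S\,(1-d(S)).\tag{3}$$
Set $\Delta_0=F(y^{(0)})$ and $\Delta_j=F(y^{(j)})-F(y^{(j-1)})$ for $j\ge1$.

**Algorithm 1** *Report and Value.*

- **Report** (client $k$). For each $j$ and each point of $\Pi_j$ with $U_k<2^jy_k$, send $j$, the tag, $y_k$, and the bit $\mathbf 1[U_k<2^{j-1}y_k]$.
- **Value** (operator, given $S$). Match entries by tag, treating missing entries as zero. Compute $T=\sum_j\lambda_j^{-1}\sum_{\Pi_j}\Delta_j$. Return $\hat d(S)=1-T/(c_\chi w_S)$.

Points that nobody reports contribute zero to $T$. The analysis rests on the following bound for a single point.

**Lemma 1.** *For each $\theta>0$ there is a constant $C_\theta$ such that, for all $y\ge0$ and $j\ge0$,*
$$\mathbb E\,\Psi\big(\theta2^{j/2}|F(y^{(j)})-F(y)|\big)\le C_\theta\min(1,q^2).$$

*Proof.* (Lemma 1) Let $s=\sum_ka_ky_k$ and $\hat s=\sum_ka_ky^{(j)}_k$, with $a_k\in[0,1]$. Then $\hat s$ is a constant plus independent variables in $[0,2^{-j}]$ of total mean at most $s$. For all real $t$,
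$$\ln\mathbb Ee^{t(\hat s-s)}\le s\,2^j\phi(2^{-j}t).\tag{4}$$
We claim that
$$\mathbb E\exp\big(\theta2^{j/2}|\min(\hat s,5)-\min(s,5)|\big)\le C_\theta.\tag{5}$$
For $s\le10$, use (4) with $t=\pm\theta2^{j/2}$. For $s>10$, the difference vanishes unless $\hat s<s/2$. By (4) with $t=-2^{j-1}$, this has probability at most $e^{-2^j}$. Since $\exp(5\theta2^{j/2}-2^j)$ is bounded in $j$, (5) follows.

The function $F$ lies in $[0,5]$ and is $6$-Lipschitz in each of $\min(p,5)$ and $\min(q,5)$. Thus (5) and Cauchy–Schwarz prove the lemma when $q>1/4$.

If $0<q\le1/4$, then $F(y)=0$, and $F(y^{(j)})\ne0$ requires $\hat q-q>2$. By (4) with $t=2^j\ln(1/q)$, this has probability at most $(eq^2)^{2^j}\le e^2q^2e^{-2^j}$. Multiplying by $\exp(5\theta2^{j/2})$ gives at most $C_\theta q^2$. The case $q=0$ is trivial. □

*Proof.* (Theorem 1) We obtain error $C\varepsilon$, which suffices after rescaling $\varepsilon$. Fix $S$ with $w_S\ge|S|\ge1$. Since $q\le w_SP(z)/u$,
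$$\iint\min(1,q^2)\,du\,d\mu\le2w_S.\tag{6}$$

*Bias.* The levels telescope, so $\mathbb ET=\iint\mathbb EF(y^{(J)})$. By Lemma 1 and (6), this is within $C2^{-J/2}w_S\le C\varepsilon w_S$ of $\iint F(y)$.

Some cap is active only on a set of measure at most $\sum_kw_k\varepsilon/K^2\le\varepsilon$. Elsewhere, rounding lowers $p$ and $q$ by at most $\varepsilon$ each. It therefore changes $F$ by at most $12\varepsilon$, and only where the unrounded $q$ is at least $3$, a set of measure $w_S/3$. With (3), we get
$$|\mathbb ET-c_\chi w_S(1-d(S))|\le C\varepsilon w_S.$$

*Concentration.* Lemma 1 and the convexity of $\Psi$ give $\mathbb E\Psi(2^{j/2}|\Delta_j|)\le C\min(1,q^2)$. For $j=0$ this also uses $F(y)\le5\cdot\mathbf 1[q\ge3]$.

Take $t=\pm8\varepsilon^{-1}\ln K$ and put $r_j=|t|2^{j/2}/\lambda$, which is at most $1$ when $C_0$ is large. We have $\phi(rx)\le r^2\Psi(|x|)$ for $|r|\le1$. The exponential formula for Poisson processes and (6) now give
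$$\ln\mathbb Ee^{t(T-\mathbb ET)}=\sum_j\lambda_j\iint\mathbb E\,\phi(t\Delta_j/\lambda_j)\le Cw_S\sum_j\lambda_jr_j^2=\frac{C(J+1)t^2w_S}{\lambda}.$$
For large $C_0$ this is at most $w_S\ln K$. Hence
$$\Pr(|T-\mathbb ET|>\varepsilon w_S)\le2K^{-7w_S}\le2K^{-7|S|}.$$
The sum over all nonempty $S$ is at most $1/(3K)$.

*Length.* Client $k$ reports only points with $\tilde y_k\ge\varepsilon/K$. For $v=w_kP_k(z)$,
$$\int_0^{vK/\varepsilon}\min(1,2^jv/u)\,du\le2^jv\,(1+\ln(K/\varepsilon)).\tag{7}$$
Its number of entries is thus Poisson with mean at most $w_kL$, where $L=(J+1)\lambda(1+\ln(K/\varepsilon))$. Cut each report off at $2(1+w_k)L$ entries. The probability that any report is cut is at most $1/(3K)$.

The total number of entries is polynomial in $K/\varepsilon$. Tags of $O(\log(K/\varepsilon))$ bits therefore separate all reported points except with probability $1/(3K)$. The rest of an entry also takes $O(\log(K/\varepsilon))$ bits. □

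### 5.2 Constrained Optimization

Minimizing $\hat d$ exactly may take exponential time. A longer report supports an efficient approximation. Consider the constraints of [1]: a cost limit $\sum_{k\in S}c_k\le I_c$, and a time limit $g_t(m_1,\dots,m_N)\le I_t$. Here $m_i$ counts the recruits in device group $i$, and $g_t$ is increasing.

**Proposition 2.** *Suppose that sizes are equal and that $N$ and $\varepsilon$ are fixed. Reports of $O(\varepsilon^{-4}\log K\log^2(K/\varepsilon))$ bits allow the operator to find, in polynomial time and with probability at least $2/3$, a feasible $S$ with*
$$1-d(S)\ge(1-1/e)\max_{S'\in\mathcal F}(1-d(S'))-O(\varepsilon).$$

*Proof.* Use one Poisson process with $\lambda=C_0\varepsilon^{-2}\ln K$, and report the nonzero values $y_k^{(J)}$. For each $m\le K$, let $\hat q_m=(m/K)\sum_ky^{(J)}_k$ and define
$$f_m(S)=\frac1{c_\chi m\lambda}\sum_{\text{points}}\chi(\hat q_m)\min\Big(\sum_{k\in S}y_k^{(J)},\hat q_m\Big).$$
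This function of $S$ is monotone and submodular. The bias bound above applies with $m$ in place of $w_S$. The summands lie in $[0,5]$ and have integrated mean $O(m)$, so the exponential formula gives deviation probability $2K^{-7m}$. Thus, with high probability, for all $m$ and all $|S|\le m$,
$$f_m(S)=\int\min\Big(\frac1m\sum_{k\in S}P_k,\,P\Big)d\mu\pm O(\varepsilon).$$
The integral is at most $1-d(S)$, with equality when $|S|=m$.

Enumerate the vectors $(m_1,\dots,m_N)$ that meet the time limit. For each, maximize $f_m$ with $m=\sum_im_i$, subject to the budget and to at most $m_i$ recruits from group $i$. Monotone submodular maximization under a fixed number of knapsack constraints has a randomized polynomial-time $(1-1/e-\varepsilon)$-approximation [22], whose success probability we amplify by repetition. Return the set with the largest value found. It is feasible because $g_t$ is increasing. The enumeration includes the group counts of the optimum, which gives the guarantee. The length follows from (7). □

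## 6 The Limits of Short Reports

Both lower bounds hide a good recruitment $S^*$ among decoys. We use two elementary facts. For probability laws $\mathbb P_1,\mathbb P_0$ and an event $E$, data processing gives
$$\mathbb P_1(E)\ln(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\ln2.\tag{8}$$
Also, let $S^*$ be a uniform $m$-subset of at least $m^2$ clients, and let $S$ be an independent $m$-subset. A union bound over subsets of $S$ gives
$$\Pr(|S\cap S^*|\ge\alpha m)\le2^mm^{-\alpha m}.\tag{9}$$

All clients below have equal sizes and are uniform on random sets. A client whose set is empty receives an arbitrary fixed distribution.

### 6.1 Unknown Population

**Theorem 2.** *There is $\varepsilon_0>0$ such that $b^*(K,\varepsilon)\ge c\,\varepsilon^{-2}\log^3K$ whenever $\varepsilon\le\varepsilon_0$ and $K\ge\varepsilon^{-5}$.*

Intuitively, one logarithm pays for identifying a recruit and one for identifying a data point. The third appears because a client does not know how many others hold the same data, and must prepare for every order of magnitude.

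By taking $\varepsilon_0$ small we may assume that $K$ is large. Let $m=2^{4R}$ be the largest power of $16$ with $2m^2\le K$, and put $G=2^R$. The first $m$ clients are *free*. The others are *paid* and cost $1$ each. The budget is $m$, and at least $2m$ recruits are required. A feasible recruitment thus consists of all free clients and a set $S$ of $m$ paid ones. We identify it with $S$.

The domain is $[m]\times[D]$, viewed as $m$ blocks, where $D$ is large in terms of $K$ and $\varepsilon$. Fix a protocol for Problem 1 with $b$-bit reports.

We first study a *team* of free clients with identical data. Choose independently:

- a uniform block $\beta\in[m]$;
- a set $X\subseteq[D]$, whose indicators $X_z$ are independent with mean $1/G$;
- a set $\Gamma\subseteq[D]$ containing each element independently with probability $1/2$;
- uniform free clients $k_1,k_2,\dots$, drawn with replacement.

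Let $M_i$ consist of $k_i$ and the report it sends when it is uniform on $\{\beta\}\times X$. Let $\mathcal E=(\omega,\beta,\Gamma,X\cap\Gamma)$. For a team $\tau=(k_1,\dots,k_h)$ and $z\notin\Gamma$, put
$$\eta_z=\mathbb E[X_z\mid\mathcal E,M_1,\dots,M_h]-1/G.$$
Set $\eta_z=0$ for $z\in\Gamma$. Let $v_z(\tau)=\mathbb E[\eta_z^2\mid\omega,\beta,\Gamma,\tau]$, and let $\bar v_z$ be its average over $\tau$.

The sum $\sum_z\bar v_z^2$ measures how much two independent teams describe *the same* points. The next lemma shows that it must be small for some team size.

**Lemma 2.** *For some $h\in\{1,2,4,\dots,2^{R-1}\}$,*
$$G\,\mathbb E\sum_z\bar v_z^2\le\frac{Chb}{\ln^2G}.$$

*Proof.* (Lemma 2) Let $I_h=I(X;M_1,\dots,M_h\mid\mathcal E)$, so that $I_h\le hb$. Write $M=(M_1,\dots,M_h)$ and $M'=(M_{h+1},\dots,M_{2h})$. They are independent and identically distributed given $(X,\mathcal E)$. Hence $I(M;M'\mid\mathcal E)=2I_h-I_{2h}$. Over the $R$ permitted values of $h$,
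$$\sum_h\frac{2I_h-I_{2h}}{2h}=I_1-\frac{I_{2^R}}{2^R}\le b.$$
We can therefore fix $h$ with $I(M;M'\mid\mathcal E)\le2hb/R$.

We now bound this information from below. Define $\eta'_z$ from $M'$ in the same way as $\eta_z$, and let $\theta=\frac12\ln G$. For fixed $a_z\in[-1,1]$, Jensen's inequality gives
$$\ln\mathbb E\big[e^{\theta\sum_za_z\eta'_z}\mid\mathcal E\big]\le\ln\mathbb E\big[e^{\theta\sum_{z\notin\Gamma}a_z(X_z-1/G)}\mid\mathcal E\big]\le\sum_z\frac{\phi(\theta a_z)}G\le\frac{\theta^2}{\sqrt G}\sum_za_z^2.$$
Apply the Donsker–Varadhan inequality for each value of $(\mathcal E,M)$, with $a_z=\eta_z$, and average:
$$I(M;M'\mid\mathcal E)\ge\theta\,\mathbb E\sum_z\eta_z\eta'_z-\frac{\theta^2}{\sqrt G}\,\mathbb E\sum_z\eta_z^2.\tag{10}$$
Pinsker's inequality and the independence of the $X_z$ give $\mathbb E\sum_z\eta_z^2\le I_h\le hb$.

For the first term, condition on $(\omega,\beta,\Gamma)$. Conditional independence and Cauchy–Schwarz give
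$$\mathbb E[\eta_z\eta'_z]=\mathbb E\big[(\mathbb E[\eta_z\mid X])^2\big]\ge\frac{(\mathbb E[(X_z-1/G)\eta_z])^2}{\operatorname{Var}X_z}\ge G\bar v_z^2,$$
because $\mathbb E[(X_z-1/G)\eta_z]=\mathbb E\eta_z^2=\bar v_z$. For large $G$ we have $\theta^2/\sqrt G\le1/R$. So (10) yields $\theta G\,\mathbb E\sum_z\bar v_z^2\le3hb/R$. □

*Proof.* (Theorem 2) Take $h$ from Lemma 2. Let $B=m/(hG)$ and $\delta=240\varepsilon\le1/2$.

*The instance.* Choose $B$ distinct blocks at random, and call their points *active*. Divide the free clients at random into ordered teams of size $h$, with $G$ teams in each chosen block. Each team receives an independent set of density $1/G$ in its block. Let $A(z)$ count the teams whose sets contain the active point $z$. It has law $\mathrm{Bin}(G,1/G)$.

Define $g$ by
$$g(a)\Pr(A=a)=-\tfrac16,\ \tfrac13,\ -\tfrac16\quad\text{for }a=0,1,2,$$
and $g(a)=0$ otherwise. These three probabilities are at least $1/4$, $1/e$ and $1/(2e)$, so $|g|\le1$. Moreover,
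$$\mathbb Eg(A)=\mathbb E[A\,g(A)]=0.\tag{11}$$
Let $\pi=(1-1/m)^{m-1}\in[1/e,1/2]$ and $g'(t)=\mathbf 1[t=1]-\pi$. This function has mean zero under $\mathrm{Bin}(m,1/m)$.

Choose a uniform set $S^*$ of $m$ paid clients. At each active point independently, draw their membership bits $Y(z)\in\{0,1\}^{S^*}$ with density
$$1+\delta\,g(A(z))\,g'(|Y(z)|)\tag{12}$$
relative to independent $\mathrm{Bernoulli}(1/m)$ bits, where $|Y(z)|$ is the number of ones. Every other paid client includes each active point independently with probability $1/m$.

Call this law $\mathbb P_1$, and let $\mathbb P_0$ be the law with $\delta=0$. By (11), the paid clients' sets have the same joint law under both.

*A good recruitment must find $S^*$.* Let $Z_S(z)$ count the members of $S$ whose sets contain $z$. Up to a factor tending to $1$ as $D\to\infty$, the recruited distribution gives $z$ the mass $(A(z)+Z_S(z))/(2BD)$.

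Likewise, the population gives it $(m/K)(A+Z_{\rm all})/(BD)$, where $Z_{\rm all}\sim\mathrm{Bin}(K-m,1/m)$. Its limiting distance from the uniform distribution on active points is at most $\sqrt{m/K}\le K^{-1/4}\le\varepsilon/4$. By the law of large numbers, with probability tending to $1$, every feasible $S$ satisfies
$$\big|d(S)-\tfrac14\mathbb E_1|A+Z_S-2|\big|\le\varepsilon/3.\tag{13}$$
Here the expectation is over one active point, with $S$ and $S^*$ fixed.

For integers $t\ge0$, the definition of $g$ gives $\mathbb E[g(A)|A+t-2|]=-\frac13\mathbf 1[t=1]$. Therefore
$$\tfrac14\mathbb E_1|A+Z_S-2|=d_0-\frac{\delta}{12}\,\mathbb E_0\big[g'(Z_{S^*})\mathbf 1[Z_S=1]\big],$$
where $d_0$ does not depend on $S$. For $S=S^*$ the last expectation is $\pi(1-\pi)>1/5$. In general it is at most $|S\cap S^*|/m$. Indeed, replacing $Z_S$ by $Z_{S\setminus S^*}$ makes it zero, and changes the indicator with at most that probability.

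If $|S\cap S^*|<m/10$, then (13) gives $d(S)-d(S^*)\ge\delta/120-2\varepsilon/3>\varepsilon$. So the output satisfies $|S\cap S^*|\ge m/10$ with $\mathbb P_1$-probability at least $1/2$.

*The information required.* Let $\mathcal C$ consist of $\omega$, the active blocks, the teams and $S^*$. Let $W$ be the free clients' reports. The divergence between $\mathbb P_1$ and $\mathbb P_0$ on $\mathcal C$, $W$ and all paid sets equals $I(Y;W\mid\mathcal C)$. These variables determine the output, which is independent of $S^*$ under $\mathbb P_0$. By (8) and (9),
$$I(Y;W\mid\mathcal C)\ge c\,m\ln m.\tag{14}$$

*The information available.* We can generate (12) in two steps. Put each active point in a set $\Gamma$ independently with probability $1/2$. Then use (12) with $2\delta$ in place of $\delta$ on $\Gamma$, and with $0$ elsewhere.

Let $\mathcal I_z$ consist of $W$, the set $\Gamma\setminus\{z\}$, and all teams' bits on that set. The vectors $Y(z')$, $z'\ne z$, can be generated from $\mathcal I_z$ and independent randomness. The $Y(z)$ are independent given $\mathcal C$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ thus give
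$$I(Y;W\mid\mathcal C)\le\sum_zI(Y(z);\mathcal I_z\mid\mathcal C)\le\delta^2\sum_z\mathbb E\big(\mathbb E[g(A(z))\mid\mathcal I_z,\mathcal C]\big)^2.\tag{15}$$

Fix $z$, $\mathcal C$ and $\Gamma\setminus\{z\}$. Each team's reports depend only on its own set. So, given $\mathcal I_z$, the bits at $z$ of the $G$ teams in its block are independent, with means $1/G+\eta_i$. The $\eta_i$ are themselves independent and centered, with variances $v_i\le1/G$.

Expand the inner expectation in (15) as $\sum_{Q\subseteq[G]}c_Q\prod_{i\in Q}\eta_i$. Each $c_Q$ is an expected finite difference of $g$ of order $|Q|$, so $|c_Q|\le2^{|Q|}$. By (11) and symmetry, $c_Q=0$ for $|Q|\le1$. The second moment is therefore at most
$$\sum_{|Q|\ge2}4^{|Q|}\prod_{i\in Q}v_i\le16e^4\sum_{i<i'}v_iv_{i'}.$$

On the event $z\notin\Gamma$, which is independent of the $v_i$ and has probability $1/2$, we have $v_i=v_z(\tau_i)$ for the $i$th team $\tau_i$. Two teams are distributed as two independent tuples conditioned on all $2h$ clients being distinct. This event has probability at least $1/2$, since $2h\le m^{1/4}$. As the variances are nonnegative, removing these two conditions costs a factor of at most $4$. Each active block is marginally uniform, so Lemma 2 applies:
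$$I(Y;W\mid\mathcal C)\le C\delta^2BG^2\,\mathbb E\sum_{z\in[D]}\bar v_z^2\le\frac{C\delta^2BGhb}{\ln^2G}\le\frac{C\varepsilon^2mb}{\ln^2m}.$$
Comparing with (14) gives $b\ge c\,\varepsilon^{-2}\ln^3m$. Since $\ln m\ge c\ln K$, the theorem follows. □

### 6.2 Broadcast Population

The framework of [1] assumes that the operator can describe the population to the clients. We give this assumption its strongest form: $P$ is now an arbitrary distribution known exactly to everyone. The task is to choose a given number $m$ of clients. We also allow interaction. Clients write on a public board in any number of rounds, and each writes at most $b$ bits in total.

**Theorem 3.**
*(a) One round with $O(\varepsilon^{-2}\log^2(1/\varepsilon)\log K\log(K/\varepsilon))$ bits per client estimates $d(S)$ within $\varepsilon$ for all $|S|=m$, with probability at least $1-1/K$.*

*(b) For each $\alpha\in(0,1/e)$ there is $c_\alpha>0$ such that the following holds for large $K$ and $m=\lfloor\sqrt K\rfloor$. There is a distribution over instances on which every interactive protocol with $b\le c_\alpha\log^2K$, with probability at least $0.9$, outputs $S$ with $d(S)\ge1/e-\alpha$ while the optimum is at most $\alpha$.*

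On these instances a blind choice achieves $1/e+o(1)$. In particular, no score of $O(\log K)$ bits helps there, whatever it encodes.

*Proof.* (a) In Algorithm 1 use the exact value $q=mP(z)/u$, and discard all points with $q\notin[3,5]$. The operator can generate the remaining points and their tags itself. With high probability there are polynomially many of them. The error analysis is unchanged, since Lemma 1 still holds when $q$ is not sampled. The integral in (7) now runs over $u\in[mP(z)/5,\,mP(z)/3]$, so it is at most $2^jv\ln(5/3)$. This removes one factor of $\log(K/\varepsilon)$.

(b) Let $P$ be uniform on $[D]$, and let $S^*$ be a uniform $m$-subset of the clients. Under $\mathbb P_1$, each point goes to one uniformly chosen member of $S^*$. Every other client includes each point independently with probability $\rho=1/m$. Under $\mathbb P_0$, all clients do the latter.

Suppose $|S\cap S^*|=j$. Under $\mathbb P_1$, as $D\to\infty$,
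$$d(S)\to\tfrac12\mathbb E|Z_S-1|=\Pr(Z_S=0)=(1-j/m)(1-\rho)^{m-j}.$$
This is $0$ for $S=S^*$. It exceeds $1/e-\alpha$ when $j\le\alpha m$ and $m$ is large. By (8) and (9), it remains to bound the divergence between the two laws of the transcript by $Cmb/\ln m$.

Let $\psi(t)=t\ln(t/\rho)-t+\rho$. For $t\le\sqrt\rho$, the identity $\psi''(t)=1/t$ gives $\psi(t)\ge(t-\rho)^2/(2\sqrt\rho)$. For $t>\sqrt\rho$, we have $\psi(t)\ge t(\frac12\ln m-1)$. Hence $(t-\rho)^2\le4\psi(t)/\ln m$ on $[0,1]$ for large $m$. With $\gamma=8/\ln m$, the binary divergence satisfies
$$\mathrm{kl}(t\|\rho)\le\psi(t)+\frac{(t-\rho)^2}{1-\rho}\le(1+\gamma)\psi(t).$$
Consequently, for every distribution $Q$ on $S^*$,
$$\sum_k\mathrm{kl}(Q_k\|\rho)\le(1+\gamma)\,\mathrm{KL}(Q\|\text{uniform}).\tag{16}$$

Condition on $\omega$, $S^*$ and the other clients' sets. Let $W$ be the transcript, $X_k$ the set of client $k\in S^*$, and $O_z$ the owner of point $z$. Apply (16) to the conditional law of $O_z$ given $(W,O_{<z})$. The chain rule gives
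$$\sum_kI(X_k;W)\le\sum_z\sum_kI(\mathbf 1[O_z=k];W,O_{<z})\le(1+\gamma)\sum_zI(O_z;W,O_{<z})=(1+\gamma)H(W).$$

The inputs that produce a given transcript form a product set $\prod_k\mathcal R_k$. Each $X_k$ has the same marginal under both laws, so $I(X_k;W)\ge\mathbb E_1\ln(1/\mathbb P_0(\mathcal R_k))$. The divergence between the transcript laws is therefore
$$\sum_k\mathbb E_1\ln\frac1{\mathbb P_0(\mathcal R_k)}-H(W)\le\gamma H(W)\le\gamma mb.$$
The last step holds because the members of $S^*$ write at most $mb$ bits. □

## 7 Conclusion

The representativeness of every recruitment can be estimated before training, without a reference dataset, from reports whose length does not depend on the data domain. At a fixed small accuracy and for equal dataset sizes, $\Theta(\log^3K)$ bits per client are necessary and sufficient in one round. With a broadcast population and a fixed number of recruits, the answer is $\Theta(\log^2K)$ for any number of rounds.

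Several questions remain. The two sides of (2) differ by a factor of $\log^2(1/\varepsilon)$. Total variation is a worst case over learning tasks, and a particular task may call for a different metric. Short reports do not by themselves give a formal privacy guarantee, and we assume that clients report honestly. Finally, we have not optimized the constants or evaluated the protocol experimentally.
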